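\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of the Half-Optimality Theorem for Recovery of Interdependent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a recovery problem of Gehlot, Sundaram and Ukkusuri. A single entity repairs damaged components, subject to a time limit and to precedence constraints given by a directed acyclic graph, while unattended components deteriorate toward permanent failure. Suppose that all components share one repair rate and one deterioration rate, and that the deterioration rate is at least the repair rate. Under additional integrality conditions, those authors proved that always targeting the healthiest available component achieves at least half of the optimal number of repairs. We give a self-contained proof that consists of one counting lemma and one induction. Under the same assumptions on the rates, and without the integrality conditions, the proof also shows that this policy falls short of the optimum by at most one component. This bound is attained for every optimal value of at least two.
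\end{abstract}

\section{Introduction}
We consider a system whose components have been damaged by a disruption. A component loses health whenever it is left unattended, and it is lost for good if its health reaches zero. A repair entity works on one component at a time and tries to restore as many components as possible before a deadline. The components are interdependent, so that work on one of them (a pump, say) may be possible only after others (its power supply) have been fully restored. A natural rule is to always work on the healthiest damaged component that is available. We call this the \emph{healthiest-first} policy.

Gehlot, Sundaram and Ukkusuri analyzed this model without precedence or time constraints in \cite{gsu_multiple}, added precedence constraints in \cite{gsu_conf}, and treated both kinds of constraints in \cite{gsu}. Our subject is the main approximation theorem of the last paper \cite[Theorem 3]{gsu}. It assumes that the rates are homogeneous, and that the deterioration rate and each initial loss of health are positive integer multiples of the repair rate. It states that the healthiest-first policy then obtains at least half of the optimal reward.

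The proof in \cite{gsu}, which is the only one that we know of, has three stages. First, interruptions of repairs (called \emph{jumps}) are removed from an optimal sequence one at a time, using three families of inequalities established in \cite[Lemma 1]{gsu_multiple}. Next, an exchange lemma \cite[Lemma 2]{gsu} shows that moving a healthier component to the front of a sequence costs at most one repair. This requires a case analysis on the position of that component, carried out once for survival and again for the deadline. Finally, the exchange is iterated. A similar iterated exchange is used for several repair agencies in \cite{gsu_multi}.

Our argument shares some ideas with work on job scheduling. An uninterrupted repair behaves like a job whose length grows linearly with its starting time, and the resulting recurrence for completion times is standard \cite{browne,gsu_multiple}. Ordering jobs by their completion times in a preemptive schedule is a well-known way to remove preemptions \cite{psw}. Closest to our analysis of the policy is the work of Gkikas, Letsios, Radzik and Steinh\"ofel \cite[Lemmas 2 and 7]{gkikas}. They express the length of a schedule of uniformly deteriorating jobs through prefix sums, and they charge jobs of a greedy schedule to earlier jobs of an optimal one. Their problem is to minimize makespan under release times, and it has no precedence constraints or failures. We do not rely on any result from the papers cited here.

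\subsection*{Our contributions}
First, when no component is repaired faster than it deteriorates, we extract two linear inequalities from an arbitrary control sequence by counting useful time-steps minus all other time-steps (Lemma \ref{lem:count}). This handles all jumps at once. As a by-product, it reproves the optimality of non-jumping sequences in this regime \cite[Theorem 1]{gsu}. Second, when the rates are also homogeneous, we sum these inequalities and follow the healthiest-first policy by a single induction (Theorem \ref{thm:main}). This proves \cite[Theorem 3]{gsu} with no exchange argument and no integrality conditions. It also shows that the policy loses at most one component in total, which to our knowledge is new. We do not revisit the other results of \cite{gsu}.

The next section fixes the model. The two proofs and a sharpness example follow in Section \ref{sec:control}.

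\section{Problem Statement}
We use the model of \cite{gsu}. The components are the nodes of a directed acyclic graph (DAG) $G=\{\mathcal{V},\mathcal{E}\}$, where $\mathcal{V}=\{1,\ldots,N\}$. Time-step $t\in\mathbb{N}=\{0,1,\ldots\}$ leads from time $t$ to time $t+1$. The last available time-step is $T\in\mathbb{N}\cup\{\infty\}$, so all work ends at time $T+1$.

Node $j$ has health $v_t^j\in[0,1]$ at time $t$, with $v_0^j\in(0,1)$. It is \emph{permanently repaired} (or simply \emph{repaired}) if $v_t^j=1$, \emph{permanently failed} if $v_t^j=0$, and \emph{active} otherwise. Only active nodes change their health. In time-step $t$ the entity targets one node $u_t\in\mathcal{V}$, and each active node $j$ evolves by
\begin{equation*}
v_{t+1}^j=\begin{cases}
\min(1,v_t^j+\Delta_{inc}^j) & \text{if } u_t=j,\\
\max(0,v_t^j-\Delta_{dec}^j) & \text{if } u_t\ne j,
\end{cases}
\end{equation*}
where $\Delta_{inc}^j,\Delta_{dec}^j\in(0,1)$ are its repair and deterioration rates.

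\begin{definition}
Node $k$ is \textbf{feasible} at time $t$ if every in-neighbor of $k$, i.e., every $j$ with $(j,k)\in\mathcal{E}$, has $v_t^j=1$. A control sequence $u_{0:T}$ \textbf{respects the precedence constraints} if each $u_t$ is feasible at time $t$. Its \textbf{reward} is the number of nodes that it repairs by time $T+1$ (at any finite time, if $T=\infty$).
\end{definition}

\begin{problem}\label{problem}
Given $G$, $T$, the rates and the initial health values, maximize the reward over all control sequences that respect the precedence constraints.
\end{problem}

We write $J^*$ for the maximum, and $J_\mu$ for the reward of the sequence generated by a policy $\mu$. A policy that respects the precedence constraints is \emph{$\alpha$-optimal} if $J_\mu\ge\alpha J^*$ for all initial health values.

\begin{definition}
A sequence \textbf{jumps} at time-step $t\ge1$ if $u_t\ne u_{t-1}$ although node $u_{t-1}$ is not repaired at time $t$. It is \textbf{non-jumping} if this never happens.
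\end{definition}

\begin{definition}
The \textbf{healthiest-first policy} targets, in each time-step $t\le T$, a node of largest health among the active feasible nodes, with ties broken arbitrarily. If there is no such node, it targets any feasible node.
\end{definition}

It is convenient to measure lost health in time-steps of work. The \emph{damage} of node $j$ at time $t$ is $(1-v_t^j)/\Delta_{inc}^j$, and we set
\begin{equation*}
m_j=\frac{1-v_0^j}{\Delta_{inc}^j},\qquad
n_j=\frac{\Delta_{dec}^j}{\Delta_{inc}^j},\qquad
M_j=\frac{1}{\Delta_{inc}^j}.
\end{equation*}
These positive numbers need not be integers. The damage starts at $m_j$, falls by $1$ when the node is targeted and rises by $n_j$ otherwise, until it is absorbed at $0$ (repair) or $M_j$ (failure). In particular:
\begin{itemize}
\item if node $j$ is not targeted before time $t$ and $m_j+n_jt<M_j$, then it is active at time $t$, with damage $m_j+n_jt$;
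\item an active node whose damage is at most an integer $p$ is repaired by at most $p$ consecutive time-steps of work.
\end{itemize}

\section{Control Sequences When Deterioration Is at Least as Fast as Repair}\label{sec:control}
Throughout this section, $A$ is a control sequence that respects the precedence constraints and has reward $x\ge1$. It may jump arbitrarily. At most one repair is completed per time-step, so we can relabel the nodes so that $A$ completes nodes $1,\ldots,x$ in this order. The in-neighbors of a node $k\le x$ then lie in $\{1,\ldots,k-1\}$.

\subsection{Counting lemma and non-jumping sequences}
The following lemma contains everything else that we need to know about $A$. It says that node $k$, if left alone until a certain time $b_{k-1}$, is still active and can be finished by time $b_k$.

\begin{lemma}\label{lem:count}
Suppose $\Delta_{dec}^j\ge\Delta_{inc}^j$, i.e., $n_j\ge1$, for all $j\in\mathcal{V}$. Then there are integers $0=b_0<b_1<\cdots<b_x\le T+1$ such that, for all $k\in\{1,\ldots,x\}$,
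\begin{align}
m_k+n_kb_{k-1}&\le b_k-b_{k-1},\label{eq:time}\\
m_k+n_kb_{k-1}&<M_k.\label{eq:alive}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $c_k$ be the time at which $A$ completes node $k$, and let $c_0=0$. Among the first $c_k$ time-steps, let $s_k$ count those in which $A$ targets an active node of $\{1,\ldots,k\}$, and let $e_k=c_k-s_k$ count the others. Define
\begin{equation*}
b_k=s_k-e_k,\qquad 0\le k\le x.
\end{equation*}
Then $b_0=0$ and $b_k\le s_k\le c_k\le T+1$.

Fix $k\ge1$. Node $k$ is active at all times before $c_k$, whereas nodes $1,\ldots,k-1$ are inactive from time $c_{k-1}$ on. Hence node $k$ is targeted in exactly $s_k-s_{k-1}$ of the first $c_k$ time-steps, and it deteriorates in the remaining $s_{k-1}+e_k$. Its damage reaches zero, so
\begin{equation*}
s_k-s_{k-1}\ge m_k+n_k(s_{k-1}+e_k).
\end{equation*}
Since $n_ke_k\ge e_k$ and $s_{k-1}\ge b_{k-1}$, we obtain $b_k\ge m_k+(1+n_k)b_{k-1}$. This is \eqref{eq:time}, and together with $b_0=0$ it shows that the $b_k$ increase.

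In the first $c_{k-1}$ time-steps, node $k$ deteriorates at least $s_{k-1}$ times and is targeted at most $e_{k-1}$ times. It is still active at time $c_{k-1}$, so
\begin{equation*}
M_k>m_k+n_ks_{k-1}-e_{k-1}\ge m_k+n_kb_{k-1},
\end{equation*}
which is \eqref{eq:alive}.
\end{IEEEproof}

The lemma immediately recovers \cite[Theorem 1]{gsu}. We record this fact, although the proof of the main theorem does not use it.

\begin{theorem}\label{thm:nonjumping}
Let $G$ be a DAG, $T\in\mathbb{N}\cup\{\infty\}$, and $\Delta_{dec}^j\ge\Delta_{inc}^j$ for all $j\in\mathcal{V}$. Then some non-jumping sequence that respects the precedence constraints repairs, by time $T+1$, every node that $A$ repairs.
\end{theorem}

\begin{IEEEproof}
Repair nodes $1,\ldots,x$ in turn, and keep targeting node $x$ afterwards. If the turn of node $k$ comes by time $b_{k-1}$, then this node is feasible, it is active by \eqref{eq:alive}, and it is completed by time $b_k$ by \eqref{eq:time}. By induction, all $x$ nodes are repaired by time $b_x\le T+1$.
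\end{IEEEproof}

\subsection{Near-optimality of the healthiest-first policy}
We now specialize to homogeneous rates.

\begin{assumption}\label{assum}
All nodes have the same rates $\Delta_{inc}$ and $\Delta_{dec}$, and $\Delta_{dec}\ge\Delta_{inc}$.
\end{assumption}

We then write $n\ge1$ and $M$ for the common values of $n_j$ and $M_j$. Of two nodes, the healthier one now has the smaller damage. Assumption 1 of \cite{gsu} requires in addition that $n$ and all the $m_j$ be integers, so the next result contains \cite[Theorem 3]{gsu}.

\begin{theorem}\label{thm:main}
Let $G$ be a DAG, let $T\in\mathbb{N}\cup\{\infty\}$, and suppose that Assumption \ref{assum} holds. If $J^*\ge1$, then the healthiest-first policy $\mu$ satisfies
\begin{equation*}
J_\mu\ge\max\{1,\,J^*-1\}.
\end{equation*}
In particular, $\mu$ is $1/2$-optimal.
\end{theorem}

\begin{IEEEproof}
Apply Lemma \ref{lem:count} to an optimal sequence $A$, so that $x=J^*$. Put $\tau_k=b_0+\cdots+b_k$. Summing \eqref{eq:time} over the first $k$ nodes gives
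\begin{equation}\label{eq:sum}
m_1+\cdots+m_k+n\tau_{k-1}\le b_k,\qquad 1\le k\le x.
\end{equation}
In particular, $\tau_{x-1}\le b_x\le T+1$, so the deadline does not stop the policy before time $\tau_{x-1}$. Also, \eqref{eq:alive} for node $k+1$ gives $b_k<M$ for all $k\le x-1$.

The policy never leaves an active node for another one. Indeed, while it works on a node, that node gains health, all other active nodes lose health, and no new node becomes feasible until the repair is complete.

We claim that, for each $k\in\{0,\ldots,x-1\}$, there is a time no later than $\tau_k$ at which the policy has repaired $k$ nodes and has targeted no others. This is clear for $k=0$. Let $1\le k\le x-1$, and let $t\le\tau_{k-1}$ be such a time for $k-1$. Let $j$ be the lowest-numbered node that the policy has not repaired by time $t$. Then $j\le k$, and $j$ is feasible because its in-neighbors lie in $\{1,\ldots,j-1\}$. Node $j$ has not been targeted, and by \eqref{eq:sum},
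\begin{equation*}
m_j+nt\le m_j+n\tau_{k-1}\le b_k<M.
\end{equation*}
Thus $j$ is active, with damage at most $b_k$. The node that the policy selects at time $t$ is at least as healthy as $j$, so it is repaired by time $t+b_k\le\tau_k$. This proves the claim, and taking $k=x-1$ gives $J_\mu\ge x-1$.

Finally, node $1$ is active and feasible at time $0$, with damage $m_1\le b_1$. The first node selected by the policy is therefore repaired by time $b_1\le T+1$. Hence $J_\mu\ge\max\{1,x-1\}\ge x/2$. When $J^*=0$, the bound $J_\mu\ge J^*/2$ is trivial.
\end{IEEEproof}

An instance with $J^*=2$ and $J_\mu=1$ appears in \cite[Example 1]{gsu}. The next example shows that one node can be lost however large the optimum is.

\begin{example}
Fix $x\ge2$ and $N=x+1$. Let $G$ consist of the path $1\to2\to\cdots\to x$ and the isolated node $N$. Take $T+1=5\cdot2^{x-1}-1$ and $\Delta_{inc}=\Delta_{dec}=1/(T+6)$. Let the initial damages be $m_1=4$, $m_2=\cdots=m_x=1$ and $m_N=3$. No node can fail by time $T+1$, and an uninterrupted repair of a node $j$ that is first targeted at time $t$ ends at time $2t+m_j$.

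Following the path completes node $k$ at time $5\cdot2^{k-1}-1$, so $J^*\ge x$. The healthiest-first policy uses the order $N,1,2,\ldots$, with completion times $3,10,21,\ldots$. Its $x$th repair would end at time $11\cdot2^{x-2}-1>T+1$, so $J_\mu\le x-1$. Theorem \ref{thm:main} now gives $J^*=x$ and $J_\mu=x-1$.
\end{example}

\begin{remark}
Two variations in the conventions leave Theorem \ref{thm:main} unchanged. First, the policy could decline to start any repair that it cannot finish by time $T+1$. This has no effect on its reward, because the healthiest active feasible node is also the quickest to finish. Second, one could allow initial health values $0$ and $1$, as the definition of $\alpha$-optimality in \cite{gsu} does. The proof then applies with only the initially active nodes counted as repairs. Nodes of initial health $1$ block nothing, and counting them adds the same amount to $J_\mu$ and $J^*$.
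\end{remark}

\section{Conclusions}
We gave a short proof that the healthiest-first policy is $1/2$-optimal under precedence and time constraints, when the rates are homogeneous and deterioration is at least as fast as repair. In this setting the policy is in fact within one node of the optimum, so the ratio $1/2$ occurs only when $J^*=2$. Lemma \ref{lem:count} allows heterogeneous rates, and it would be interesting to know whether it leads to additive guarantees for other policies in that case, or whether it has an analogue for several repair entities.

\begin{thebibliography}{9}

\bibitem{gsu_multiple}
H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Optimal policies for recovery of multiple systems after disruptions,'' arXiv:1904.11615, 2019.

\bibitem{gsu_conf}
H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Approximation algorithms for the recovery of infrastructure after disasters under precedence constraints,'' \emph{IFAC-PapersOnLine}, vol.~52, no.~20, 2019.

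\bibitem{gsu}
H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Control policies for recovery of interdependent systems after disruptions,'' arXiv:2009.11453, 2020.

\bibitem{gsu_multi}
H.~Gehlot, S.~Sundaram, and S.~V. Ukkusuri, ``Policies for multi-agency recovery of physical infrastructure after disasters,'' arXiv:2009.14181, 2020.

\bibitem{browne}
S.~Browne and U.~Yechiali, ``Scheduling deteriorating jobs on a single processor,'' \emph{Operations Research}, vol.~38, no.~3, pp.~495--498, 1990.

\bibitem{psw}
C.~Phillips, C.~Stein, and J.~Wein, ``Minimizing average completion time in the presence of release dates,'' \emph{Mathematical Programming}, vol.~82, pp.~199--223, 1998.

\bibitem{gkikas}
A.~Gkikas, D.~Letsios, T.~Radzik, and K.~Steinh\"ofel, ``New bounds for time-dependent scheduling with uniform deterioration,'' arXiv:2307.00627, 2023.

\end{thebibliography}
\end{document}
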